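# Sharp delay limits for monotone P-value combination in sparse multi-stream change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Kipnis and Xie detect a sparse change in $N$ data streams by reducing each stream to one P-value and combining these by higher criticism (HC). We determine how far this design can be improved by changing the individual tests and replacing HC with any monotone function of the current P-values. The streams are independent and normal with unit variance, and each acquires a mean $\mu>0$ with probability $N^{-\beta}$. The false alarm probability is controlled over a horizon $\mathcal T\ge N$ with $\log\mathcal T=N^{\zeta+o(1)}$, and the criterion is the worst-case median delay.

First, let $\beta+\zeta<1$, let the individual tests be time-invariant, and let $\mu\in[\mathcal T^{-1/3},1]$ be unknown. The best delay guarantee that is uniform in $\mu$ is $(2\rho^*(\beta+\zeta)+o(1))\mu^{-2}\log N$, where $\rho^*$ is the Ingster–Donoho–Jin boundary. When $\zeta>0$ and $\beta+\zeta>1/2$, this exceeds the information-theoretic delay of Chan (2017). Rotating the window lengths in time removes this loss.

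Second, let the tests be arbitrary, and let $\beta$ and $\mu$ lie in fixed compact intervals with $(1-\zeta)/2<\beta<3(1-\zeta)/4$. The minimax excess over the optimal delay is asymptotic to $\mu^{-2}\log\log N$ if the mean is unknown, and to half of that if only the sparsity is unknown. HC with suitable individual tests attains all of these limits.

**MSC:** 62L10. **Keywords:** higher criticism, change-point detection, multi-stream, combining P-values, lower bounds.

## 1. Introduction

In sparse multi-stream change-point detection, many streams are observed in parallel and an unknown minority of them change at a common unknown time. Procedures for this problem must search over both the streams and the time of the change; see [8] for a survey. One family pools the streams for each candidate change time and then maximizes over the candidates [4, 9, 15]. Another family reverses the order: each stream runs its own test and reports one number, and these numbers are pooled [7, 12, 13]. The second design is modular, and it is natural when the streams are held by separate sensors.

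Gong, Kipnis and Xie [7] proposed pooling the P-values of the individual tests by higher criticism (HC) [6]. They report that this adapts optimally to unknown parameters, for a shift $\sqrt{2r\log N}$ with $r$ fixed and a horizon of length $o(\log N)$. They ask whether the guarantee extends to horizons as long as $\exp(N^\zeta)$, what the higher-order terms of the delay are, and whether other individual tests could do better.

In this paper we address these questions for normal mean shifts. We optimize over the entire design, that is, over the individual tests and over all monotone rules for combining their current P-values. Our contributions are as follows.

- We find the exact first-order delay constant for time-invariant individual tests when the shift is only known to lie in $[e^{-K},1]$ (Theorems 3.1 and 3.2). The best such procedure behaves as though the affected streams were hidden among $NK$ streams. Under the horizon $\exp(N^\zeta)$, the range $K$ can be of order $N^\zeta$, and the phase diagram then differs from the information-theoretic one.
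- We show that HC recovers the information-theoretic constant for all shifts at once if the streams rotate their window lengths on a common schedule (Theorem 3.2).
- For shifts of constant size and moderate sparsity, we find the exact second-order term of the best delay over all individual tests, including time-varying ones (Theorems 3.5 and 3.6). Unrestricted stopping rules adapt at a bounded cost. Monotone P-value combination costs an explicit multiple of $\log\log N$, and HC attains it.

The closest results on delays are those of Chan [4], whose constant first appeared in offline detection [5]; see also [9]. These lower bounds apply to all stopping rules, so they do not distinguish the two designs. Chan also showed that pooled CUSUM statistics are first-order optimal when tuned to the true shift and sparsity.

The closest work on the cost of pooling is by Szabó, van der Vaart, Vuursteen and van Zanten [14]. They consider Hölder-continuous combinations of one statistic per study, in an offline model where every study carries the signal. They obtain separation rates up to a logarithmic factor and show that shared randomness helps. The principle that one short message cannot respond to many orthogonal alternatives is used there and in [1]. We need versions of this principle that apply to sparse mixtures and stopping rules and that preserve exact constants. We know of no earlier delay bounds that separate the two designs for arbitrary individual tests.

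Section 2 defines the procedures and Section 3 states the results. Section 4 proves them, using lemmas established in the Appendix. Section 5 lists open problems.

## 2. Method

### 2.1. Setup

The data are $X_{n,t}$, $n=1,\dots,N$, $t\in\mathbb Z$. Under $\mathbb P_0$ they are independent $\mathcal N(0,1)$ variables. Under $\mathbb P_\tau$, $\tau\ge1$, each stream is affected with probability $p$, independently, and $\mu>0$ is added to the observations of the affected streams at times $t\ge\tau$.

Stream $n$ also holds a private random variable $\omega_n$, independent of everything else. Monitoring starts at $t=1$. The history at times $t\le0$ is only a convenience, since a stream can simulate it from $\omega_n$.

### 2.2. One P-value per stream

A *P-value procedure* is a stopping rule of the form
$$
\pi_{n,t}=f_{n,t}(\omega_n,X_{n,t},X_{n,t-1},\dots),\qquad
T=\inf\{t\ge1:U_t(\pi_{1,t},\dots,\pi_{N,t})>b_t\}. \tag{1}
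$$
Here $f_{n,t}$ is any measurable function with values in $[0,1]$, and $U_t$ is measurable and non-increasing in each argument. The lower bounds do not require $\pi_{n,t}$ to be uniform under $\mathbb P_0$.

Monotonicity is the classical requirement on a combination rule [2]. Some restriction on $U_t$ is necessary, because one real number can encode a whole stream.

The procedure has *time-invariant tests* if $f_{n,t}$ does not depend on $t$ for $t\ge\mathcal T/2$, where $\mathcal T$ is the horizon. The tests may still differ between streams and have unbounded memory, and $U_t$ and $b_t$ may vary with $t$. Examples are the generalized likelihood ratio (GLR) test with a window of length at most $\mathcal T/2$, and the steady-state CUSUM and Shiryaev–Roberts tests.

### 2.3. Detection using higher criticism

Fix $\alpha_0\in(0,1)$ and write $L=\log\mathcal T$. With $\pi_{(1),t}\le\dots\le\pi_{(N),t}$ the ordered P-values, the procedure of [7] is
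$$
\mathrm{HC}_t=\max_{1\le i\le\alpha_0N}\frac{i-N\pi_{(i),t}}{\sqrt{i(1-i/N)}},\qquad
T_{\mathrm{HC}}=\inf\{t\ge1:\mathrm{HC}_t>b\}.
$$
We always take $b^2=6L/(1-\alpha_0)$.

## 3. Asymptotic detection performance in normal data

### 3.1. Problem formulation

Let $N\to\infty$ with an integer horizon $\mathcal T$ and
$$
p=N^{-\beta},\qquad \mathcal T\ge N,\qquad L=N^{\zeta+o(1)},\qquad \beta>0,\quad \zeta\ge0,\quad \beta+\zeta<1. \tag{2}
$$
Polynomial horizons correspond to $\zeta=0$. We call a stopping rule *valid* if $\mathbb P_0[T\le\mathcal T]\le1/2$. Its worst-case median delay is
$$
\Delta(T;\beta,\mu)=\inf\Big\{d\in\mathbb N:\ \min_{1\le\tau\le\mathcal T}\mathbb P_\tau[T<\tau+d\mid T\ge\tau]\ge\tfrac12\Big\}.
$$
We consider two kinds of uncertainty about the change.

**Wide range of shifts.** Here $\mu\ge e^{-K}$, where
$$
1\le K\le L/3,\qquad K=N^{\kappa+o(1)},\qquad 0\le\kappa\le\zeta. \tag{3}
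$$
The condition $K\le L/3$ keeps delays of order $\mu^{-2}\log N$ far below the horizon.

**Fixed ranges.** Here $\beta\in\mathcal B$ and $\mu\in\mathcal M$, where
$$
\mathcal B\subset\Big(\frac{1-\zeta}2,\frac{3(1-\zeta)}4\Big),\qquad \mathcal M\subset(0,\infty) \tag{4}
$$
are compact intervals that do not depend on $N$. Either may be a single point. Put $\mu_-=\min\mathcal M$ and $w_0=\lceil\mu_-^{-2}\log N\rceil$.

### 3.2. Testing individual streams

Let $R=\lceil\log N\rceil$ and $Z_{n,t,m}=m^{-1/2}\sum_{i=1}^mX_{n,t-i+1}$. We use four statistics $Y_{n,t}$, none of which depends on $\beta$. The P-value is the function $y\mapsto\mathbb P_0[Y_{n,t}\ge y]$ evaluated at the observed statistic.

*Case I: counting scales.* Stream $n$ draws three independent variables once: $\vartheta_n$ and $W_n$ uniform on $(0,1)$, and $z_n$ uniform on $\{1,\dots,R\}$. With $J=\lceil2K/\log R\rceil+2$, it forms the disjoint blocks of lags
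$$
I_k=\{i\in\mathbb N:R^{k-1+\vartheta_n}<i\le R^{k+\vartheta_n}\},\qquad k=0,\dots,J-1,
$$
and sets
$$
Y_{n,t}=W_n+\#\Big\{k:\ |I_k|^{-1/2}\sum_{i\in I_k}X_{n,t-i+1}>z_n\Big\}.
$$
In this case the P-value is computed conditionally on $(\vartheta_n,z_n)$. The test is time-invariant.

*Case II: rotating windows.* Let $2^{j(t)}$ be the largest power of two dividing $t$. Set
$$
Y_{n,t}=\max\big\{Z_{n,t,m}:\ m=l\ \text{ or }\ m=2^{j(t)}l,\ \ l=1,\dots,4R\big\}.
$$

*Case III: longest steep window.* When $\mathcal M=\{\mu\}$, set
$$
Y_{n,t}=\max\{m\le w_0:Z_{n,t,m}\ge2\mu\sqrt m\},
$$
with $\max\emptyset=0$. The slope $2\mu$ is also the reference value of Chan's CUSUM at these sparsity levels [4].

*Case IV: staggered GLR.* Let $\ell=\lceil\sqrt{\log N}\rceil$. Write $\lfloor x\rfloor_m$ for the largest integer that is at most $x$ and congruent to $m$ modulo $\ell$. Set
$$
Y_{n,t}=\max_{m\le w_0}\big\lfloor (Z_{n,t,m})_+^2/2\big\rfloor_m .
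$$
This is the one-sided GLR statistic, with each window's score rounded down to a lattice that depends on the window.

### 3.3. Asymptotic detection delay

The sparse detection boundary of [6, 10] is
$$
\rho^*(x)=\begin{cases}(x-1/2)_+,&0<x\le3/4,\\ (1-\sqrt{1-x})^2,&3/4<x<1.\end{cases}
$$
Define
$$
\rho_\kappa=(1-\zeta+\kappa)\,\rho^*\Big(\frac{\beta+\kappa}{1-\zeta+\kappa}\Big).
$$
The value $\rho_0$ is Chan's constant. For fixed $\mu$, $\zeta>0$ and $(1-\zeta)/2<\beta<1-\zeta$, the minimal expected delay at average run length $\exp(N^\zeta)$ is asymptotic to $2\rho_0\mu^{-2}\log N$ [4].

Our first result bounds every procedure with time-invariant tests, even one designed with knowledge of $\beta$.

**Theorem 3.1.** *Assume (2) and (3). Every sequence of valid P-value procedures with time-invariant tests satisfies*
$$
\liminf_{N\to\infty}\ \sup_{e^{-K}\le\mu\le1}\frac{\mu^2\,\Delta(T;\beta,\mu)}{2\log N}\ \ge\ \rho_\kappa .
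$$

The next result shows that HC attains this bound, and that time-varying tests escape it.

**Theorem 3.2.** *Assume (2). In both cases below, $\mathbb P_0[T_{\mathrm{HC}}\le\mathcal T]\le1/\mathcal T$.*

*(a) Assume (3) and use the tests of Case I. For every $\rho>\rho_\kappa$ and all large $N$,*
$$
\Delta(T_{\mathrm{HC}};\beta,\mu)\le\lceil2\rho\mu^{-2}\log N\rceil\qquad\text{for all }\mu\ge e^{-K}.
$$

*(b) With the tests of Case II, the same bound holds for every $\rho>\rho_0$, all large $N$ and all $\mu>0$.*

Taking $K=L/3$ gives the following.

**Corollary 3.3.** *Under (2), with the infimum taken over valid P-value procedures with time-invariant tests,*
$$
\inf_T\ \sup_{\mathcal T^{-1/3}\le\mu\le1}\frac{\mu^2\,\Delta(T;\beta,\mu)}{2\log N}\ \longrightarrow\ \rho^*(\beta+\zeta).
$$

### 3.4. Second-order detection delay

For the fixed ranges (4), define
$$
a_N(\beta)=\log\frac{L}{Np^2}=(2\beta-1+\zeta+o(1))\log N,\qquad
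\mathcal E(T;\beta,\mu)=\mu^2\Delta(T;\beta,\mu)-a_N(\beta).
$$
A routine second-moment calculation identifies $a_N(\beta)/\mu^2$ as the benchmark for unrestricted rules.

**Proposition 3.4.** *Assume (2) and (4). For large $N$, every valid stopping rule has $\mathcal E\ge-1$ on $\mathcal B\times\mathcal M$, and some valid stopping rule has $\sup_{\mathcal B\times\mathcal M}\mathcal E=O(1)$.*

Suppose now that $\mathcal B$ and $\mathcal M$ are not both single points, and set
$$
c_*=\begin{cases}1,&\text{if }\mathcal M\text{ has positive length},\\ 1/2,&\text{if }\mathcal M\text{ is a single point}.\end{cases}
$$
The following lower bound does not assume time invariance.

**Theorem 3.5.** *Assume (2) and (4), with $\mathcal B$ and $\mathcal M$ not both single points. For large $N$, every valid P-value procedure satisfies*
$$
\sup_{\mathcal B\times\mathcal M}\mathcal E(T;\beta,\mu)\ \ge\ c_*\log\log N-5\log\log\log N .
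$$

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, use the tests of Case III if $c_*=1/2$ and those of Case IV if $c_*=1$. Then $\mathbb P_0[T_{\mathrm{HC}}\le\mathcal T]\le1/\mathcal T$ and*
$$
\sup_{\mathcal B\times\mathcal M}\mathcal E(T_{\mathrm{HC}};\beta,\mu)\ \le\ c_*\log\log N+O(1).
$$

### 3.5. Discussions

#### 3.5.1. A different phase transition

The quantity $\rho_\kappa\log N$ is the value that Chan's formula gives for $NK$ streams, with the horizon and the number of affected streams unchanged. A rule that pools the streams separately at each of $K$ time scales only replaces $L$ by about $L+\log K$. A time-invariant P-value must serve all scales at once, so noise from all of them enters the pool.

For example, take $\kappa=\zeta=0.2$ and $\beta=0.5$. Then $\rho_0=0.1$ and $\rho_\kappa=0.2$, so the delay doubles. For $\kappa=\zeta$ and $1/2-\zeta<\beta\le(1-\zeta)/2$, we have $\rho_0=0<\rho_\kappa$, and the ratio of the two guarantees is unbounded.

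A first-order loss requires $\kappa>0$, so the range must include shifts that are exponentially small in a power of $N$. Theorem 3.5 shows what remains of the loss for shifts of constant size.

#### 3.5.2. Relation to previous results

In the calibration $\mu=\sqrt{2r\log N}$ of [7], Theorem 3.2(b) gives a delay of at most $\lfloor\rho_0/r\rfloor+1$ under every horizon in (2). Theorems 3.1 and 3.5 show where such guarantees cannot be extended. Since HC attains both lower bounds, no other monotone combination rule improves the constants $\rho_\kappa$ and $c_*$.

The $\log\log N$ term is entirely a cost of adaptation. If $\beta$ and $\mu$ are both known, the rule in the proof of Proposition 3.4 needs only one window and one score, and it is then a P-value procedure.

#### 3.5.3. Performance criteria

In our upper bounds the conditional probability of detection tends to one. In Theorems 3.1 and 3.5 it is bounded by a negative power of $\mathcal T$, so these two theorems also hold for the expected delay $\max_{\tau\le\mathcal T}\mathbb E_\tau[T-\tau+1\mid T\ge\tau]$. As in [7], we constrain the false alarm probability over the horizon. We do not claim the lower bounds under a constraint on the average run length alone.

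## 4. Proofs

Section 4.1 introduces a measure of how useful a P-value is to a monotone test, and Section 4.2 converts it into a bound on the delay. Section 4.3 shows that one P-value cannot be useful against many changes. Section 4.4 gives a criterion for HC to succeed, and Section 4.5 proves the results of Section 3.

Throughout, $1<\alpha\le2$, $\lambda=1-1/\alpha$, and $\bar\Phi$ is the standard normal survival function. Positive constants $c,C$ may depend on fixed parameters but not on $N$ or on the individual tests.

### 4.1. Monotone tests against rare departures

Call $\eta:[0,1]\to\mathbb R$ an *excess function* if $\eta(0)=\eta(1)=0$ and $u+\eta(u)$ is a continuous distribution function. For $j\ge1$ let
$$
s_j(\eta)=\sup\{\eta(u):\min(u,1-u)\le2^{-j}\},\qquad
S_\alpha(\eta)=\sum_{j\ge1}2^{j(\alpha-1)}s_j(\eta)^\alpha .
$$

**Lemma 4.1.** *Let $V_1,\dots,V_N$ be independent, with distribution functions $u+p\eta_n(u)$, where the $\eta_n$ are excess functions. For every coordinatewise decreasing measurable set $\mathcal A\subset[0,1]^N$,*
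$$
\mathbb P[(V_1,\dots,V_N)\in\mathcal A]\le\mathrm{Leb}(\mathcal A)^{\lambda}\prod_{n=1}^N\big(1+C_\alpha p^\alpha S_\alpha(\eta_n)\big).
$$

Let $x\sim\mathcal N(0,I_w)$, and for $h\in\mathbb R^w$ put $\Lambda_h=\exp(\langle h,x\rangle-|h|^2/2)$. A *uniform statistic* $V$ is a function of $x$ and independent randomization that is uniform on $(0,1)$. When $x$ is shifted by $h$, its excess function is
$$
\eta_{V,h}(u)=\mathbb E\big[(\Lambda_h-1)\mathbf 1\{V\le u\}\big].
$$
Write $S_\alpha(V,h)=S_\alpha(\eta_{V,h})$. Let $h(\mu,m)$ be the vector whose first $m$ coordinates equal $\mu$ and whose other coordinates vanish.

### 4.2. From a single time to a stopping rule

Fix a P-value procedure and an integer $w\ge1$. Let $\mathcal G_t$ be generated by all the $\omega_n$ and all observations up to time $t-w$. Given $\mathcal G_t$, the P-value $\pi_{n,t}$ is a function of $x=(X_{n,t},\dots,X_{n,t-w+1})$. Let $F$ be its conditional distribution function under $\mathbb P_0$, and set
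$$
V_{n,t}=F(\pi_{n,t}-)+W'_{n,t}\big(F(\pi_{n,t})-F(\pi_{n,t}-)\big),
$$
where the $W'_{n,t}$ are new independent uniform variables. Given $\mathcal G_t$, this is a uniform statistic, and $\pi_{n,t}=F^{-1}(V_{n,t})$ almost surely. Compute $S_\alpha(V_{n,t},h)$ conditionally on $\mathcal G_t$ and put
$$
\bar S_t(h)=\frac1N\sum_{n=1}^N\mathbb E_0\,S_\alpha(V_{n,t},h).
$$
For time-invariant tests, $\bar S_t$ is the same for all $t\ge\mathcal T/2$.

The next lemma places the change at a time when false alarms are unlikely. This device goes back at least to Lai [11].

**Lemma 4.2.** *There is $c_\alpha>0$ with the following property. Let $T$ be a valid P-value procedure and let $w\le\mathcal T^{\lambda/8}$. There is a set of at most $\mathcal T^{3/4}$ exceptional times, depending only on $T$, $w$ and $\mathcal T$, such that if $\tau\le\mathcal T$ is not exceptional, $d\le w$, and*
$$
Np^\alpha\,\bar S_{\tau+m-1}\big(h(\mu,m)\big)\le c_\alpha L\qquad\text{for }m=1,\dots,d, \tag{5}
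$$
*then $\mathbb P_\tau[T<\tau+d\mid T\ge\tau]\le4\mathcal T^{-\lambda/8}$.*

### 4.3. One P-value against many changes

The first lemma concerns changes at geometrically spaced time scales.

**Lemma 4.3.** *Let $\nu>\alpha$ and $a\ge1$. For $k=1,\dots,J$, let $h_k=h(2^{-k},m_k)$ with $m_k\le a4^k$. Every uniform statistic $V$ satisfies*
$$
\frac1J\sum_{k=1}^JS_\alpha(V,h_k)\le C_{\alpha,\nu}\,J^{1-\alpha}\big(\sqrt a\,e^{(\nu-1)a/2}\big)^\alpha .
$$

The second concerns windows of comparable length, and has the precision needed for second-order terms.

**Lemma 4.4.** *Let $V$ be a uniform statistic and write $\sigma(h)=e^{-|h|^2}S_2(V,h)$.*

*(a) For every $h$, $\sigma(h)\le C(1+|h|)$.*

*(b) Let $D\ge3$ and $c_1\ge1$. Suppose that $J\le c_1D$ and that $h_1,\dots,h_J$ satisfy*
$$
D/c_1\le|h_k|^2\le c_1D,\qquad |h_k-h_l|^2\ge|k-l|/c_1 .
$$
*Then $\sum_k\sigma(h_k)\le C\sqrt D\log^2D$, where $C$ depends only on $c_1$.*

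*(c) If in addition all the $|h_k|^2$ lie in an interval of length $\sqrt D$, then $\sum_k\sigma(h_k)\le C\log^3D$.*

### 4.4. Size and power of higher criticism

**Lemma 4.5.** *Let $\mathcal T\ge N$. Suppose that all streams use the same test, with identically distributed $\omega_n$, and that $\mathbb P_0[\pi_{n,t}\le u]\le u$ for all $u$ and $t$.*

*(a) $\mathbb P_0[T_{\mathrm{HC}}\le\mathcal T]\le1/\mathcal T$.*

*(b) Suppose that at some time $t$ the event $\{\pi_{n,t}\le u\}$ has probability $u$ in an unaffected stream and $u+g$ in an affected stream. If $0<u\le\alpha_0/3$, $p\le\alpha_0/3$ and*
$$
\min\{Npg,\ Np^2g^2/u\}\ge13b^2, \tag{6}
$$
*then $\mathbb P_\tau[T_{\mathrm{HC}}>t]\le b^{-2}$.*

Part (a) gives the false alarm claims in Theorems 3.2 and 3.6. By both parts together, to prove $\Delta\le d$ it suffices to verify the conditions of (b) at some $t<\tau+d$ for each $\tau\le\mathcal T$. In Cases II–IV we choose a level $y$ and take $u=\mathbb P_0[Y_{n,t}\ge y]$. Then $u+g$ is at least the probability that $Y_{n,t}\ge y$ in an affected stream.

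### 4.5. Proof of main results

Put $A=1-\zeta+\kappa$ and $B=1-\zeta-\beta$, so that $0<B<A\le1$. The constant $\rho_\kappa$ equals $(A/2-B)_+$ if $B\ge A/4$, and $(\sqrt A-\sqrt B)^2$ otherwise. Equivalently,
$$
\rho_\kappa=\max_{1<\alpha\le2}\Big(\frac A\alpha-\frac B{\alpha-1}\Big)_+ , \tag{7}
$$
since the expression in parentheses is largest at $1-1/\alpha=\min\{1/2,\sqrt{B/A}\}$.

**Proof of Theorem 3.1.** We may assume $\rho_\kappa>0$. Fix $0<\rho<\rho_\kappa$. By (7) there are $\alpha\in(1,2]$ and $\nu>\alpha$ with
$$
\alpha(\nu-1)\rho<(\alpha-1)A-\alpha B. \tag{8}
$$
Let $a=2\rho\log N$, $J=\lceil\lambda K/8\rceil$, $d_k=\lfloor a4^k\rfloor$ and $w=d_J$. The shifts $2^{-k}$, $1\le k\le J$, lie in $[e^{-K},1]$. Since $K\le L/3$ and $\mathcal T\ge N$, we have $w\le4a\cdot4^{\lambda L/24}\le\mathcal T^{\lambda/8}$ for large $N$.

Let $\bar S$ be the common value of $\bar S_t$ for $t\ge\mathcal T/2$. Let $m_k$ maximize $\bar S(h(2^{-k},m))$ over $m\le d_k$. The $m_k$ are deterministic. We may therefore apply Lemma 4.3 to each $V_{n,t}$ given $\mathcal G_t$, take expectations and average over $n$. This yields a $k\le J$ for which
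$$
\frac{Np^\alpha}L\max_{m\le d_k}\bar S\big(h(2^{-k},m)\big)
\le\frac{CNp^\alpha}{L}J^{1-\alpha}a^{\alpha/2}e^{\alpha(\nu-1)a/2}
=N^{\alpha B-(\alpha-1)A+\alpha(\nu-1)\rho+o(1)} .
$$
By (8) this tends to zero. For large $N$, condition (5) thus holds with $\mu=2^{-k}$ and $d=d_k$ at every $\tau\in[\mathcal T/2,\mathcal T]$, and one of these times is not exceptional. Lemma 4.2 gives $\Delta(T;\beta,2^{-k})\ge d_k+1>a4^k$. Let $\rho\uparrow\rho_\kappa$. ∎

**Proof of Theorem 3.2.** For part (b), read $\kappa=0$ in what follows. Fix $\rho>\rho_\kappa$ and put
$$
q=\min\{4\rho,A\},\qquad q'=(\sqrt q-\sqrt\rho)_+^2<q .
$$
We claim that
$$
B-q'>\frac{A-q}2\ \ge\ \frac{(\kappa-q)_+}2 . \tag{9}
$$
The second inequality holds because $A\ge\max\{q,\kappa\}$. If $4\rho\le A$, the first reads $\rho>A/2-B$, which follows from (7). If $4\rho>A$, it reads $(\sqrt A-\sqrt\rho)_+<\sqrt B$. This follows from $\rho>\rho_\kappa$ when $B<A/4$, and from $\sqrt\rho>\sqrt A/2$ when $B\ge A/4$.

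Let $d=\lceil2\rho\mu^{-2}\log N\rceil$ and $z=\lceil\sqrt{2q\log N}\rceil$, and set
$$
v=\bar\Phi(z)=N^{-q+o(1)},\qquad
v'=\bar\Phi\big(z-(1-3/R)\sqrt{2\rho\log N}\big)=N^{-q'+o(1)} .
$$
All estimates below are uniform in $\mu$ and $\tau$.

(a) Take $t=\tau+d-1$. Given $(\vartheta_n,z_n)$, the P-value is uniform under the null and non-increasing in the data. Its conditional excess function in an affected stream is therefore nonnegative.

Call $(\vartheta_n,z_n)$ *good* if $z_n=z$ and $R^{k+\vartheta_n}\in[d,d(1+1/R)]$ for some $k\in\{0,\dots,J-1\}$. For large $N$ we have $z\le R$ and $2d\le R^2e^{2K}\le R^J$. The probability of being good is then $\log(1+1/R)/(R\log R)=N^{-o(1)}$.

In a good affected stream, the block $I_k$ has at most $d(1+1/R)$ elements, and at least $d(1-2/R)$ of them are post-change lags. Its normalized sum has mean at least $(1-3/R)\mu\sqrt d$, so it exceeds $z$ with probability at least $v'$. The count in $Y_{n,t}$ thus stochastically dominates the independent sum $\mathrm{Bin}(J-1,v)+\mathrm{Ber}(v')$.

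The likelihood ratio of this sum to the null law $\mathrm{Bin}(J,v)$, at the point $i$, is
$$
\frac iJ\cdot\frac{v'}v+\frac{J-i}J\cdot\frac{1-v'}{1-v},
$$
which increases in $i$. Hence the excess function $\eta$ of the P-value under this comparison law is concave. Let $i$ be a mode of $\mathrm{Bin}(J-1,v)$ and let $u_0=\mathbb P[\mathrm{Bin}(J,v)>i]$. Then $u_0\le\min\{1,Jv\}$, and
$$
\eta(u_0)=(v'-v)\,\mathbb P[\mathrm{Bin}(J-1,v)=i]\ge\frac{cv'}{\sqrt{1+Jv}},
$$
where the bound on the modal probability follows from Chebyshev's inequality.

Take $u=\alpha_0u_0/3$. Concavity gives $\eta(u)\ge\alpha_0\eta(u_0)/3$. Averaging over $(\vartheta_n,z_n)$ gives $g\ge N^{-o(1)}v'/\sqrt{1+Jv}$. Since $(1+Jv)u\le2Jv$ and $J=N^{\kappa+o(1)}$,
$$
\frac{Npg}L\ge N^{B-q'-(\kappa-q)_+/2-o(1)},\qquad
\frac{Np^2g^2}{uL}\ge N^{2B-2q'-A+q-o(1)} . \tag{10}
$$
Both exponents are positive by (9), so (6) holds.

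(b) If $d\le4R$, take $t=\tau+d-1$ and $m=d$. Otherwise choose $j$ with $2R<d/2^j\le4R$. Among the $2^{j+1}$ consecutive times ending at $\tau+d-1$, one time $t$ has $j(t)=j$. The window $m=2^j\lfloor(t-\tau+1)/2^j\rfloor$ is in use at that time and contains only post-change data. Its length is at least $d-3\cdot2^j\ge d(1-2/R)$.

In either case, $Z_{n,t,m}\ge z$ with probability at least $v'$ in an affected stream. At the level $y=z$ we get $u\le8Rv$ and $g\ge v'-8Rv\ge v'/2$. This gives (10) with $\kappa=0$, and hence (6). ∎

**Proof of Proposition 3.4.** Let $d=\lfloor(a_N(\beta)-1)/\mu^2\rfloor$. For any stopping rule there is $\tau\le\mathcal T$ with $\mathbb P_0[\tau\le T<\tau+d]\le d/\mathcal T$. The likelihood ratio of $\mathbb P_\tau$ to $\mathbb P_0$ up to time $\tau+d-1$ has second moment $(1+p^2(e^{d\mu^2}-1))^N\le\mathcal T^{1/e}$. By Cauchy–Schwarz,
$$
\mathbb P_\tau[\tau\le T<\tau+d]\le(d\,\mathcal T^{1/e-1})^{1/2}\to0 .
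$$
For a valid rule this gives $\Delta\ge d+1$, so $\mathcal E\ge-1$.

For the upper bound let $\psi_a(z)=\min\{e^{\sqrt az-a},e^a\}$. For $Z\sim\mathcal N(0,1)$,
$$
\mathbb E\psi_a(Z)^2\le1,\qquad e^{a/2}/2\le\mathbb E\psi_a(Z+\sqrt a)\le e^{a/2}.
$$
Stop at the first $t$ for which some positive integers $a\le R$ and $m\le w_0$ satisfy
$$
\sum_{n=1}^N\big(\psi_a(Z_{n,t,m})-\mathbb E\psi_a(Z)\big)>2\sqrt{NL}+Le^a .
$$
By Bernstein's inequality each such event has null probability at most $e^{-2L}$, so the rule is valid for large $N$.

Take $a=\lceil a_N(\beta)\rceil+5$, $m=\lceil a/\mu^2\rceil$ and $t=\tau+m-1$. Since $\psi_a$ is non-decreasing, we may reduce the mean of $Z_{n,t,m}$ in affected streams to $\sqrt a$. The condition $\beta<3(1-\zeta)/4$ gives $e^a=o(\sqrt{N/L})$, uniformly on $\mathcal B$. The threshold is therefore $(2+o(1))\sqrt{NL}$. The sum has mean at least $Np(e^{a/2}/2-1)\ge4\sqrt{NL}$ and variance at most $N+Npe^{3a/2}\le2N$. Chebyshev's inequality gives $\Delta\le m$. ∎

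**Proof of Theorem 3.5.** Let $D=\log N$ and $\epsilon=c_*\log D-5\log\log D$. We index alternatives $(\beta_d,\mu_d)$ by integers $d$ through
$$
d\mu_d^2=a_N(\beta_d)+\epsilon .
$$
If $c_*=1$, fix $\beta_d=\beta\in\mathcal B$ and solve for $\mu_d$. If $c_*=1/2$, let $\mu_d$ be the point of $\mathcal M$ and solve for $\beta_d$. The integers $d$ with $(\beta_d,\mu_d)\in\mathcal B\times\mathcal M$ form an interval $\mathcal D$. Its length and its elements are all of order $D$.

Use Section 4.2 with $\alpha=2$ and $w=\max\mathcal D$, which is at most $\mathcal T^{1/16}$ for large $N$. Put $h_{d,i}=h(\mu_d,d-i)$ and $\bar\sigma_t(h)=e^{-|h|^2}\bar S_t(h)$. For the alternative indexed by $d$, condition (5) becomes
$$
e^{\epsilon-i\mu_d^2}\,\bar\sigma_{\tau+d-i-1}(h_{d,i})\le c_2\qquad\text{for }0\le i<d. \tag{11}
$$
Let $i_0=\lceil2\mu_-^{-2}\log D\rceil$. For $i\ge i_0$, Lemma 4.4(a) bounds the left side by $CD\cdot D^{-2}\sqrt D$, which tends to zero.

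Now fix $i<i_0$. The vectors $h_{d,i}$, $d\in\mathcal D$, have squared norms of order $D$, and $|h_{d,i}-h_{d',i}|^2\ge\mu_-^2|d-d'|$. If $c_*=1$, their squared norms are all within $O(\log D)$ of $a_N(\beta)$. Apply Lemma 4.4(b) if $c_*=1/2$ and Lemma 4.4(c) if $c_*=1$, conditionally in each stream. For every $t$ we obtain
$$
\sum_{d\in\mathcal D}\bar\sigma_t(h_{d,i})\le CD^{1-c_*}\log^3D .
$$
Summing over $t\le2\mathcal T$ and $i<i_0$ gives
$$
\sum_{\tau\le\mathcal T}\sum_{d\in\mathcal D}\sum_{i<i_0}\bar\sigma_{\tau+d-i-1}(h_{d,i})\le C\,\mathcal TD^{1-c_*}\log^4D .
$$
There are at least $c\,\mathcal TD$ pairs $(\tau,d)$ with $\tau$ not exceptional. For one of them the innermost sum is at most $CD^{-c_*}\log^4D$. For that pair, the left side of (11) is at most $C/\log D$ for all $i<i_0$.

Thus (11) holds for large $N$. Lemma 4.2 gives $\Delta(T;\beta_d,\mu_d)>d$, that is, $\mathcal E(T;\beta_d,\mu_d)>\epsilon$. ∎

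**Proof of Theorem 3.6.** Let $D=\log N$ and, for a constant $C_1$ to be chosen, put
$$
d=\big\lceil\mu^{-2}\big(a_N(\beta)+c_*\log D+C_1\big)\big\rceil,\qquad a=d\mu^2,\qquad t=\tau+d-1 .
$$
For large $N$ we have $d\le w_0$, and $a$ is of order $D$. The constants below are uniform on $\mathcal B\times\mathcal M$ and, for large $N$, do not depend on $C_1$.

In Case III take the level $y=d$. Mills' ratio gives
$$
u\le\sum_{m\ge d}\bar\Phi(2\mu\sqrt m)\le\frac{Ce^{-2a}}{\sqrt D},\qquad
g\ge\bar\Phi(\sqrt a)-u\ge\frac{ce^{-a/2}}{\sqrt D}.
$$
Hence $g^2/u\ge ce^a/\sqrt D$.

In Case IV let $y$ be the integer in $[2a,2a+\ell)$ that is congruent to $d$ modulo $\ell$. Window $m$ reaches the level $y$ exactly when $Z_{n,t,m}\ge\sqrt{2j}$, where $j\in[y,y+\ell)$ is congruent to $m$. Each residue class contains at most $\lceil w_0/\ell\rceil\le C\sqrt D$ windows, so
$$
u\le C\sqrt D\sum_{j\ge y}\bar\Phi(\sqrt{2j})\le Ce^{-y}.
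$$
Using the window $d$ alone,
$$
g\ge\bar\Phi(\sqrt{2y}-\sqrt a)-u\ge\frac c{\sqrt D}\,e^{-(\sqrt{2y}-\sqrt a)^2/2}.
$$
Since $y-(\sqrt{2y}-\sqrt a)^2=a-(\sqrt y-\sqrt{2a})^2\ge a-C$, we get $g^2/u\ge ce^a/D$.

In both cases $Np^2g^2/u\ge cNp^2e^aD^{-c_*}\ge ce^{C_1}L$, which exceeds $13b^2$ when $C_1$ is large. In both cases we also have $g\ge e^{-a/2}N^{-o(1)}$, so
$$
Npg/L\ge N^{3(1-\zeta)/2-2\beta-o(1)}\to\infty .
$$
Thus (6) holds and $\Delta\le d$. ∎

## 5. Conclusions and open challenges

Reducing each stream to one P-value and combining monotonically has a cost when the parameters of the change are unknown. We computed this cost to first order for time-invariant tests over wide ranges of shifts, and to second order for all tests over fixed ranges at moderate sparsity. HC attains both limits. Several questions remain.

*Stronger sparsity.* Theorems 3.5 and 3.6 assume $\beta<3(1-\zeta)/4$. We have not determined the second-order term for larger $\beta$.

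*Other data models.* We assumed unit variance after the change. With shifts as small as those in (3), a fixed change in variance would dominate the change in mean, so a heteroscedastic version needs a different calibration.

*Finite samples.* The results are asymptotic, and we report no simulations. The tests in Section 3.2 were chosen to attain the constants, and their value at practical $N$ is untested.

## Appendix A. Proofs of the technical lemmas

**Proof of Lemma 4.1.** We may assume that every $S_\alpha(\eta_n)$ is finite. Fix $n$, drop it from the notation, and let $\bar\eta$ be the least concave majorant of $\eta$. It is absolutely continuous and vanishes at $0$ and $1$. Since $\eta(u)\le1-u$, we also have $\bar\eta(u)\le1-u$. By concavity, almost everywhere,
$$
-1\le-\frac{\bar\eta(u)}{1-u}\le\bar\eta'(u)\le\frac{\bar\eta(u)}u .
$$

Write $\bar u=\min(u,1-u)$. The function $\sum_js_j\min\{1,2^{j+1}\bar u\}$ is concave and dominates $\eta$, so it dominates $\bar\eta$. On the set $\{2^{-i-1}<\bar u\le2^{-i}\}$, which has measure $2^{-i}$, we get $|\bar\eta'|\le2\sum_js_j2^{\min(i,j)}$. Since $1/\alpha\ge\lambda$, Young's convolution inequality yields
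$$
\int_0^1|\bar\eta'|^\alpha\le2^\alpha\sum_{i\ge1}\Big(\sum_{j\ge1}2^{j\lambda}s_j\,2^{-\lambda|i-j|}\Big)^\alpha\le C_\alpha S_\alpha(\eta).
$$

The function $\phi=1+p\bar\eta'$ is a probability density. For $y\ge-1$ we have $(1+y)^\alpha\le1+\alpha y+|y|^\alpha$, by integrating the inequality $|(1+y)^{\alpha-1}-1|\le|y|^{\alpha-1}$. As $\int\bar\eta'=0$ and $\|\phi\|_\alpha\ge1$,
$$
\|\phi\|_\alpha\le\|\phi\|_\alpha^\alpha\le1+C_\alpha p^\alpha S_\alpha(\eta).
$$
The law with density $\phi_n$ is stochastically smaller than that of $V_n$. Because $\mathcal A$ is decreasing, the probability to be bounded is at most $\int_{\mathcal A}\prod_n\phi_n$. Hölder's inequality bounds this by $\mathrm{Leb}(\mathcal A)^\lambda\prod_n\|\phi_n\|_\alpha$. ∎

**Proof of Lemma 4.2.** For $t\ge1$ let
$$
\mathcal A_t=\{U_t>b_t\},\qquad q_t=\mathbb P_0[\mathcal A_t\mid\mathcal G_t],\qquad
\mathcal C_t=\{q_t>\mathcal T^{-1/2},\ T>t-w\}\in\mathcal G_t .
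$$
Then
$$
\mathcal T^{-1/2}\,\mathbb P_0[\mathcal C_t]\le\mathbb P_0[\mathcal A_t\cap\mathcal C_t]\le\mathbb P_0[t-w<T\le t].
$$
The right side sums over $t$ to at most $w$. Hence
$$
\sum_{\tau\ge1}\sum_{m=1}^w\mathbb P_0[\mathcal C_{\tau+m-1}]\le w^2\mathcal T^{1/2}\le\mathcal T^{5/8}.
$$
Call $\tau$ exceptional if the inner sum exceeds $\mathcal T^{-1/8}$. There are at most $\mathcal T^{3/4}$ such times.

Let $\tau$ be non-exceptional and let $t=\tau+m-1$ with $m\le d$. Since $t-w<\tau$, the measures $\mathbb P_\tau$ and $\mathbb P_0$ agree on $\mathcal G_t$, and $\mathcal G_t$ is independent of the set of affected streams. Given $\mathcal G_t$, the variables $V_{n,t}$ are therefore independent under $\mathbb P_\tau$, with distribution functions $u+p\,\eta_{V_{n,t},h(\mu,m)}(u)$.

The identity $\pi_{n,t}=F^{-1}(V_{n,t})$ also holds under $\mathbb P_\tau$, by absolute continuity. So, given $\mathcal G_t$, the event $\mathcal A_t$ corresponds to a decreasing set of values of $(V_{n,t})_n$ with Lebesgue measure $q_t$.

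Apply Lemma 4.1 conditionally. The $n$th factor in its bound depends only on stream $n$, so the factors are independent. Taking expectations and using (5) with $c_\alpha=\lambda/(4C_\alpha)$,
$$
\mathbb P_\tau[\mathcal A_t,\ q_t\le\mathcal T^{-1/2}]\le\mathcal T^{-\lambda/2}\exp\big\{C_\alpha Np^\alpha\bar S_t(h(\mu,m))\big\}\le\mathcal T^{-\lambda/4}.
$$
Finally, $\{T=t\}\subset\mathcal C_t\cup(\mathcal A_t\cap\{q_t\le\mathcal T^{-1/2}\})$. Summing over $m$ gives
$$
\mathbb P_\tau[\tau\le T<\tau+d]\le\mathcal T^{-1/8}+w\mathcal T^{-\lambda/4}\le2\mathcal T^{-\lambda/8}.
$$
Divide by $\mathbb P_\tau[T\ge\tau]=\mathbb P_0[T\ge\tau]\ge1/2$. ∎

**Proof of Lemma 4.3.** Put $\Gamma=\sqrt a\,e^{(\nu-1)a/2}$ and $\xi_k=\Lambda_{h_k}-1$. We first show that for all real $y_1,\dots,y_J$,
$$
\Big\|\sum_ky_k\xi_k\Big\|_\nu\le C\,\Gamma\Big(\sum_k|y_k|^\alpha\Big)^{1/\alpha}. \tag{12}
$$
For every $h$ we have $\|\Lambda_h-1\|_\nu\le C|h|e^{(\nu-1)|h|^2/2}$. For $|h|\ge1$ this follows from $\|\Lambda_h\|_\nu=e^{(\nu-1)|h|^2/2}$, and for $|h|\le1$ from $|e^s-1|\le|s|e^{|s|}$.

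For $i\in\mathbb Z$, let $\mathcal H_i$ be generated by the coordinates $x_l$ with $l\le a4^i$. This σ-field is trivial for sufficiently negative $i$, and $\xi_k$ is centered and $\mathcal H_k$-measurable. Thus $\xi_k=\sum_{j\ge0}\xi_{k,j}$, where
$$
\xi_{k,j}=\mathbb E[\xi_k\mid\mathcal H_{k-j}]-\mathbb E[\xi_k\mid\mathcal H_{k-j-1}].
$$
We have $\mathbb E[\Lambda_{h_k}\mid\mathcal H_{k-j}]=\Lambda_{h'}$ for a truncation $h'$ of $h_k$ with $|h'|^2\le a4^{-j}$. Hence $\|\xi_{k,j}\|_\nu\le C2^{-j}\Gamma$.

For fixed $j$, the $\xi_{k,j}$ are martingale differences in $k$. Burkholder's inequality [3] states that martingale differences satisfy $\|\sum_k\delta_k\|_\nu\le C_\nu\|(\sum_k\delta_k^2)^{1/2}\|_\nu$ for $1<\nu<\infty$. Using $\alpha\le2$ and then the triangle inequality in $L^{\nu/\alpha}$,
$$
\Big\|\sum_ky_k\xi_{k,j}\Big\|_\nu
\le C\Big\|\Big(\sum_k|y_k\xi_{k,j}|^\alpha\Big)^{1/\alpha}\Big\|_\nu
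\le C2^{-j}\Gamma\Big(\sum_k|y_k|^\alpha\Big)^{1/\alpha}.
$$
Summing over $j$ proves (12).

Let $\theta=1-1/\nu>\lambda$. For an interval $Q\subset[0,1]$ write $\eta_k(Q)=\mathbb E[\xi_k\mathbf 1\{V\in Q\}]$. Hölder's inequality, (12) and the duality of $\ell^\alpha$ with $\ell^{1/\lambda}$ give
$$
\Big(\sum_k|\eta_k(Q)|^{1/\lambda}\Big)^\lambda\le C\,\Gamma\,|Q|^\theta . \tag{13}
$$

We now use dyadic chaining, as in Kolmogorov's continuity theorem. If $u\le2^{-j}$, then $[0,u]$ is, up to a null set, a disjoint union of dyadic intervals, with at most one of each length $2^{-i}$, $i\ge j$. If $u\ge1-2^{-j}$, the same is true of $(u,1]$, and $\eta_k([0,u])=-\eta_k((u,1])$.

Let $\mathcal Q_{i,j}$ consist of the $2^{i-j+1}$ dyadic intervals of length $2^{-i}$ in $[0,2^{-j}]\cup[1-2^{-j},1]$. Writing $s_{j,k}=s_j(\eta_{V,h_k})$, we obtain
$$
s_{j,k}\le\sum_{i\ge j}\max_{Q\in\mathcal Q_{i,j}}|\eta_k(Q)| .
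$$
Take the $\ell^{1/\lambda}$ norm in $k$, bound the $(1/\lambda)$th power of each maximum by the sum over $Q$, and use (13):
$$
\Big(\sum_ks_{j,k}^{1/\lambda}\Big)^\lambda\le C\,\Gamma\sum_{i\ge j}2^{(i-j+1)\lambda}2^{-i\theta}\le C\,\Gamma\,2^{-j\theta}.
$$
Since $\alpha\le1/\lambda$ and $\alpha\lambda=\alpha-1$, Jensen's inequality gives
$$
\frac1J\sum_ks_{j,k}^\alpha\le CJ^{1-\alpha}\,\Gamma^\alpha\,2^{-j\alpha\theta}.
$$
Multiply by $2^{j\alpha\lambda}$ and sum over $j$. The series converges because $\theta>\lambda$. ∎

**Proof of Lemma 4.4.** The case $h=0$ is trivial, so let $h\ne0$. The functions $f_h=e^{-|h|^2/2}\Lambda_h$ and $\chi_j=2^{j/2}\mathbf 1\{V\le2^{-j}\}$ are unit vectors in $L^2$, and
$$
\langle f_h,f_{h'}\rangle=e^{-|h-h'|^2/2}.
$$
Put $\gamma_j(h)=\langle f_h,\chi_j\rangle$. Since $\eta_{V,h}(u)\le1-u$, we have $s_j\le\mathbb E[\Lambda_h\mathbf 1\{V\le2^{-j}\}]+2^{-j}$. Therefore
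$$
\sigma(h)\le2e^{-|h|^2}+2\sum_{j\ge1}\gamma_j(h)^2. \tag{14}
$$

*One alternative.* Let $y_j=\sqrt{(j\log2)/2}$, $s=y_j/|h|$ and $\nu=1+s$. Hölder's inequality gives
$$
\gamma_j(h)\le2^{j/2}\|f_h\|_\nu\,2^{-j(1-1/\nu)}
=\exp\Big\{-|h|^2\,\frac{(s-1)^2(1+2s)}{2(1+s)}\Big\}.
$$
Consequently,
$$
\gamma_j(h)^2\le e^{-(y_j-|h|)^2},\qquad \sum_{j\ge1}e^{-(y_j-|h|)^2/2}\le C(1+|h|). \tag{15}
$$
The second bound holds because each interval $[i,i+1)$ contains $O(1+i)$ of the $y_j$. Together with (14), this proves (a).

*One level.* Fix $j$ and let
$$
\tilde f_k=f_{h_k}\mathbf 1\{D^{-1}\le2^{-j/2}f_{h_k}\le D\}.
$$
Values of $f_{h_k}$ below this range contribute at most $1/D$ to $\gamma_j(h_k)$. Values above it contribute at most $\mathbb E[f_{h_k}^2]/D=1/D$. Hence
$$
\gamma_j(h_k)\le\langle\tilde f_k,\chi_j\rangle+2/D .
$$
Under the probability measure $f_{h_k}^2\,d\mathbb P$, the variable $\log f_{h_k}^2$ is normal with variance $4|h_k|^2\ge4D/c_1$. The quantity $\|\tilde f_k\|_2^2$ is the probability that this variable lies in a given interval of length $4\log D$, so it is at most $C\log D/\sqrt D$. It follows that
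$$
0\le\langle\tilde f_k,\tilde f_l\rangle\le\min\big\{C\log D/\sqrt D,\ e^{-|k-l|/(2c_1)}\big\}.
$$
The row sums of this Gram matrix, and hence its largest eigenvalue, are at most $C\log^2D/\sqrt D$. Since $\chi_j$ is a unit vector and $J\le c_1D$,
$$
\sum_k\gamma_j(h_k)^2\le C\log^2D/\sqrt D. \tag{16}
$$

*Summing over levels.* Call $j$ *near* if $|y_j-|h_k||\le2\sqrt{\log D}$ for some $k$. By (15), the levels that are not near contribute at most $CJD^{-2}\sqrt D\le C$ to $\sum_{j,k}\gamma_j(h_k)^2$. The terms $2e^{-|h_k|^2}$ in (14) also sum to at most $C$.

Under the assumptions of (b) there are at most $CD$ near levels. Under those of (c), the norms $|h_k|$ lie in an interval of bounded length, so there are at most $C\sqrt{D\log D}$ near levels. Applying (16) to each near level proves (b) and (c). ∎
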